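# When maximum entropy returns the dataset: A threshold for high-order marginals of random data

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy preprocessing replaces a dataset by a distribution over the whole domain, in the hope of generating new records with prescribed statistics. We determine when this is possible if the statistics are all marginals of order at most $k$, the order $k$ is large and fixed, and the dataset consists of $N$ independent uniform points of $\{\pm1\}^d$.

Let $m$ be the number of constraints. For every $\varepsilon>0$ and all sufficiently large $k$, the following hold with probability tending to one as $d\to\infty$. If $Nd\ln 2\le(\frac12-\varepsilon)m$, the empirical distribution is the only distribution with its marginals, so maximum entropy outputs nothing but exact training records. If $Nd\ln2\ge(\frac12+\varepsilon)m$, the maximum entropy distribution has full support.

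In the second regime, for $N$ proportional to $m/d$, we show that the entropy is $d\ln 2-m/(2N)+o(d)$ and that a sample is nearly orthogonal to every training record. These conclusions hold for every $k\ge5$ above an explicit constant. The threshold also locates the existence of the maximum likelihood estimate in high-order log-linear models, and the number of random patterns that a high-order associative memory can store as exact ground states.

## 1 Introduction

A biased dataset can be repaired by reweighting its records, or by learning a distribution from which new records are drawn. Celis, Keswani and Vishnoi [7] take the second route through the maximum entropy principle. Among their reasons are that the learned distribution covers the entire domain and that it should reveal less about the individuals in the data.

Their program constrains the mean of each attribute. To prescribe interactions between attributes, or the representation of intersections of groups, one must constrain marginals of higher order. Each constraint leaves less room for new records, and once every marginal is fixed only the data remain. This leads to the question:

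*How many constraints can the maximum entropy distribution satisfy before it collapses onto the dataset?*

**Our contributions.** We answer this question for uniformly random data and marginals of large fixed order $k$. The collapse occurs when the dataset carries half a nat of entropy per constraint, that is, at

$$N=(1+o_k(1))\,\frac{\binom dk}{2d\ln2},$$

where $o_k(1)\to0$ as $k\to\infty$.

Below the threshold the collapse is exact (Theorem 4.2). Every reweighting of the records is the unique distribution with its marginals. Maximum entropy and reweighting then give the same output, however much the prior is smoothed.

Above the threshold we compute the entropy and show that samples do not resemble any record (Theorem 4.6). For fixed $m$ and $N\to\infty$, Wilks' theorem predicts an entropy deficit of about $m/(2N)$. We show that this prediction remains correct when $N$ is smaller than $m$ by a factor of order $d$. For large $k$ it holds until the predicted entropy is almost zero.

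| For large fixed $k$ | Below the threshold | Above the threshold |
|---|---|---|
| Support | the $N$ records | all $2^d$ points |
| Entropy | $\ln N$ | $d\ln2-m/(2N)+o(d)$ |
| A typical sample | equals a record | is nearly orthogonal to all records |
| Maximum likelihood estimate | does not exist | exists |

**Related work.** Singh and Vishnoi [16] bound the dual solution of the maximum entropy program when the target lies well inside the marginal polytope. Bogdan, Bosy and Skalski [5] characterize existence of the maximum likelihood estimate through nonnegative functions that vanish on the sample. For $k=1$ they obtain the threshold $\log_2 d$.

Exact collapse means that the records span a simplicial face of the marginal polytope. Tropp [20] proves this for $k=2$ and $N\le c\sqrt d$, even for the semidefinite relaxation. Kivva and Potechin [12] construct related certificates for random third-order tensors with nearly $d^{3/2}$ components. A certificate that is a sum of squares of polynomials of degree at most $k/2$ cannot go beyond order $d^{k/2}$ random records. Ours reaches order $d^{k-1}$, with the asymptotically optimal constant.

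Our threshold has the form found by Donoho and Tanner [8] for Gaussian projections of a simplex. Here the projection is deterministic, and neighboring points of the cube have almost parallel images. Kasiviswanathan et al. [10] reconstruct one hidden attribute from marginals at nearly the scale $d^{k-1}$, given all the other attributes. We assume no side information.

For associative memories of order $k$, the Hebbian rule stores order $d^{k-1}/\log d$ patterns as fixed points [13], or order $d^{k-1}$ if errors are allowed [14]. Local stability with general weights is studied in [2]. We require every pattern to be an exact global optimum, with no other optima. The constant $2\ln2$ also appears in replica calculations for these networks at large order [18].

Two ideas in our proofs are borrowed. Correcting a construction in rounds, with fresh randomness in each round, goes back to Kim and Roche [11] and to Gross's golfing scheme [9]. The truncated second moment is Talagrand's method for spin glasses [17].

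## 2 Preliminaries

### 2.1 Dataset & Domain

The domain is $\Omega=\{\pm1\}^d$. The records $X_1,\dots,X_N$ are independent and uniform in $\Omega$. *Column* $j$ is the vector $(X_{ij})_{i\le N}$. Write $x_S=\prod_{j\in S}x_j$ and

$$\phi(x)=(x_S)_{1\le|S|\le k}\in\mathbb R^m,\qquad m=\sum_{r=1}^k\binom dr .$$

Fixing $\mathbb E_p\phi$ is the same as fixing all marginals of $p$ of order at most $k$. Unless stated otherwise, $k$ is fixed, $d\to\infty$, and

$$Nd/m\to\alpha\in(0,\infty).$$

We put $\alpha^\star=1/(2\ln2)\approx0.72$. "With high probability" (w.h.p.) means with probability $1-o(1)$. The Euclidean norm is $|\cdot|$. We measure the resemblance of a point to the dataset by

$$R_*(x)=\max_i|\langle X_i,x\rangle|/d .$$

### 2.2 The maximum entropy framework

For a distribution $w$ on the records, let $\theta^w=\sum_iw_i\phi(X_i)$. Uniform weights give the empirical vector $\hat\theta$. Given a prior of full support and a target $\theta$, the framework returns the distribution with $\mathbb E_p\phi=\theta$ that has the least KL-divergence from the prior. We write $p^\star$ for the solution with uniform prior and target $\hat\theta$. It maximizes the entropy $H(p)$, measured in nats.

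Let $\mathcal M=\operatorname{conv}\phi(\Omega)$ be the marginal polytope. The solution has full support exactly when $\theta$ is in the interior of $\mathcal M$. For $\theta=\hat\theta$, this is also when the maximum likelihood estimate exists in the model $p_\lambda\propto e^{\langle\lambda,\phi\rangle}$, and that estimate is then $p^\star$ (see [5]).

## 3 Our framework

This section is informal. Consider the Hebbian polynomial

$$\binom dk^{-1}\sum_i\sum_{|S|=k}X_{i,S}\,x_S .$$

It is close to $1$ at each record. Far from the records it resembles a Gaussian field of variance $\alpha/d$, whose maximum over $2^d$ points is at most about $\sqrt{2\alpha\ln2}$. The two values meet at $\alpha^\star$.

To prove exact collapse we need a polynomial that is maximized exactly at the records. The Hebbian polynomial does not have this property. Its values at the records differ, and a small constant fraction of single-bit flips increase it.

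We cancel the large entries of its gradients by a sequence of corrections. Each correction depends on the data, yet must be small on all of $\Omega$. We achieve this by including in it a linear form in columns that it has not yet used. These reserved columns need stable gradients too, so we keep two reserves and let each repair the other.

Above the threshold, we treat a point $x$ as a signal that slightly tilts every record. The resulting posterior on $x$ has marginals close to $z\hat\theta$, and we can take $z>1$. This overshoot leaves room to remove the remaining error exactly.

## 4 Theoretical results

### 4.1 Exact memorization below the threshold

**Lemma 4.1 (Certificate).** *For every $\alpha<\alpha^\star$ there is $k_0$ such that the following holds w.h.p. for each fixed $k\ge k_0$. Some polynomial $f$ of degree $k$ satisfies $f\le1$ on $\Omega$, $f(X_i)=1$ for all $i$, and $f<1$ on $\Omega\setminus\{\pm X_1,\dots,\pm X_N\}$.*

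**Theorem 4.2 (Exact memorization).** *Let $\alpha<\alpha^\star$ and $k\ge k_0(\alpha)$. W.h.p., every distribution $w$ on the records is the only distribution on $\Omega$ with marginal vector $\theta^w$. In particular, for every prior of full support, the maximum entropy program with target $\theta^w$ returns $w$.*

**Remark 4.3.** The weights may depend on the data, as the debiasing weights of [7] do. The conclusion also survives if arbitrary further binary attributes, such as labels and protected attributes, are appended to the records and included in the marginals.

### 4.2 Entropy above the threshold

Let $I(u)=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u)\ge u^2/2$, and define

$$\alpha_k=\sup_{0<u\le1}\frac{u^k-u^{2k}/2}{I(u)} .$$

Taking $u=1$ gives $\alpha_k\ge\alpha^\star$. The ratio is at most $\min\{2u^{k-2},\,1/(2I(u))\}$, so $\alpha_k\to\alpha^\star$. Numerically, $\alpha_5\approx0.84$.

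**Lemma 4.4 (Overshooting the marginals).** *Let $k\ge5$, $\alpha>\alpha_k$, $1<z<\sqrt{\alpha/\alpha_k}$ and $\varepsilon>0$. W.h.p. there is a distribution $\mu$ on $\Omega$ with*
$$|\mathbb E_\mu\phi-z\hat\theta|=o(1),\qquad H(\mu)\ge\Big(\ln2-\frac{z^2}{2\alpha}-2\varepsilon\Big)d .$$

**Lemma 4.5 (Resemblance costs entropy).** *Let $k\ge5$ and $\alpha>\alpha_k$. W.h.p., every $p$ with $\mathbb E_p\phi=\hat\theta$ satisfies*
$$\frac{H(p)}d+\frac{1-\alpha_k/\alpha}2\,\mathbb E_pR_*^2\le\ln2-\frac1{2\alpha}+o(1).$$

**Theorem 4.6 (Entropy and novelty).** *Let $k\ge5$ and $\alpha>\alpha_k$. W.h.p.:*

1. *$\mathcal M$ contains a ball of radius $c(k,\alpha)>0$ around $\hat\theta$, so $p^\star$ has full support.*
2. *$H(p^\star)=\big(\ln2-\frac1{2\alpha}+o(1)\big)d$.*
3. *$\mathbb E_{p^\star}R_*^2=o(1)$.*

### 4.3 The threshold

**Corollary 4.7.** *For every $\varepsilon\in(0,1)$ and all sufficiently large fixed $k$, the following hold w.h.p.*

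1. *If $N\le(1-\varepsilon)\frac m{2d\ln2}$, some polynomial of degree at most $k$ has exactly the records as its minimizers on $\Omega$. The empirical distribution is the only one with marginal vector $\hat\theta$, and the maximum likelihood estimate does not exist.*
2. *If $N\ge(1+\varepsilon)\frac m{2d\ln2}$, every polynomial of degree at most $k$ that is minimized at all the records is constant on $\Omega$. The maximum likelihood estimate exists.*

## 5 Conclusion, limitations, and future work

For random data and marginals of high order, maximum entropy generates new records above half a nat of data per constraint, and reduces to reweighting below it.

We have not optimized $k_0$, and the proof needs it to be large. The exact threshold for a given $k$ is not determined here. The results concern the exact solution of the program, and give neither an efficient sampler nor an efficient reconstruction attack. Part 3 of Theorem 4.6 rules out near-copies, but it is not a differential privacy guarantee.

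For records with independent biased attributes, we expect the same law with $d\ln2$ replaced by the entropy of one record. We have not proved this.

## 6 Proofs

### 6.1 Tools

The notation $\tilde O$ hides powers of $\log d$ and constants, both of which may depend on $k$. The exponent in $d^{O(1)}$ never depends on $k$. "With overwhelming probability" (w.o.p.) means with probability $1-d^{-\omega(1)}$. Besides the inequalities of Hoeffding and Bernstein, we use five standard facts.

**(F1)** [4] Let $V$ be a homogeneous polynomial of degree at most $k$ from $\mathbb R^d$ to a Euclidean space. Put $\|V\|=\sup_{|x|\le\sqrt d}|V(x)|$. On this ball,
$$|\partial_uV|\le k\|V\|\,|u|/\sqrt d,\qquad|\partial_u^2V|\le k^2\|V\|\,|u|^2/d .$$
Fix a $\frac{\sqrt d}{2k}$-net $\mathcal N$ of the ball with at most $(5k)^d$ points. It follows that $\|V\|\le2\max_{\mathcal N}|V|$.

**(F2)** [6] Let $F$ be a function of independent uniform signs, and let $\Delta_lF$ be its change when sign $l$ is flipped. Then $\operatorname{Var}F\le\frac14\mathbb E\sum_l(\Delta_lF)^2$. If $\sum_l(\Delta_lF)^2\le a^2$ everywhere, or if $F$ is convex and $a$-Lipschitz, then $\mathbb P(F\ge\mathbb EF+y)\le Ce^{-cy^2/a^2}$ with absolute constants.

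**(F3)** [19] Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $a$, with $\mathbb EY=\mu\,\mathrm{Id}$. Then $\mathbb P(\lambda_{\min}(Y)\le\mu/2)\le ne^{-\mu/(8a)}$. Also $\mathbb P(\|Y\|\ge y)\le n2^{-y/a}$ for $y\ge6\mu$.

**(F4)** [15] A polynomial $F$ of degree at most $k$ on the uniform cube satisfies $\|F\|_{L^2}\le e^k\|F\|_{L^1}$.

**(F5)** [1] (see also [3]) Fix $r$. If $y^1,\dots,y^N$ are independent and uniform in $\{\pm1\}^n$ and $N\le\frac12\binom nr$, then w.h.p. the vectors $(y^i_S)_{|S|\le r}$ are linearly independent.

For $D\subseteq[d]$, $y\in\Omega$ and $x\in\mathbb R^d$, let $\langle y,x\rangle_D=\sum_{j\in D}y_jx_j$, and define

$$R_D(y,x)=\frac{\langle y,x\rangle_D}{|D|},\qquad K_r^D(y,x)=\binom{|D|}r^{-1}\sum_{S\subseteq D,\,|S|=r}y_Sx_S .$$

We omit $D$ when $D=[d]$. For $j\in D$,

$$\partial_{x_j}K_r^D=\frac r{|D|}\,y_j\,K_{r-1}^{D\setminus j}.\tag{1}$$

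Suppose $|D|\ge d/2$, $|x|\le\sqrt d$ and $r\le k$. For $a\ge2$, the $a$-th power sum of the numbers $y_jx_j$ is at most $d^{a/2}$ in absolute value. Newton's identities therefore give

$$K_r^D=R_D^r+O_k\big(d^{-1}(|R_D|+d^{-1/2})^{r-2}\big).\tag{2}$$

For $x\in\Omega$, they also show that $K_r^D$ is a polynomial in $R_D$ whose coefficients are within $o(1)$ of those of $R_D^r$.

Call $y$ *close* to $x$ on $D$ if $|\langle y,x\rangle_D|>\sqrt d\log d$. For fixed $x$ and uniform $y$, this has probability $d^{-\omega(1)}$. By (2), $K_r^D=(1+o(1))R_D^r$ for close pairs, and $K_r^D=\tilde O(d^{-r/2})$ otherwise.

**Lemma 6.1.** *Let $k\ge3$, $|D|\ge d/2$ and $1\le r\le k$. With closeness measured on $D$, the following hold w.o.p. over the columns in $D$.*

*(a) No two records are close.*

*(b) For all $|x|\le\sqrt d$, we have $\sum_{i\text{ close}}R_D(X_i,x)^2\le(1+o(1))\,d/|D|$.*

*(c) If $x\in\mathcal N$ or $x$ is a record, then $\sum_{i\text{ not close}}K_r^D(X_i,x)^2\le2N(d/|D|)^r/\binom{|D|}r$.*

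*(d) The matrix $(K_r^D(X_a,X_i))_{i,a}$ has norm at most $(1+N/\binom dr)\log^2d$.*

*Proof.* Part (a) is a union bound.

For (b), let $s=\lceil d/\log^{3/2}d\rceil$. A random $|D|\times s$ sign matrix has norm at most $\sqrt{|D|}+C(\sqrt s+y)$ with probability at least $1-2e^{-y^2}$ [21, Theorem 4.6.1]. Since $N^s=e^{o(d)}$, w.o.p. any $s$ records restricted to $D$ form a matrix of norm at most $(1+o(1))\sqrt{|D|}$. If $s$ records were close to $x$, we would get $sd\log^2d\le2d^2$, which is false. So fewer than $s$ are close, and the norm bound gives (b).

In (c), condition on $x$ if it is a record. The terms are independent and $\tilde O(d^{-r})$. By Maclaurin's inequality, each has mean at most $(d/|D|)^r/\binom{|D|}r$. Hoeffding's inequality bounds the failure probability by $\exp(-N/\operatorname{polylog}d)$, which allows a union bound.

For (d), the matrix is a Gram matrix of independent unit vectors with second moment $\binom{|D|}r^{-1}\mathrm{Id}$. Apply (F3) to their outer products. ∎

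### 6.2 Proof of Lemma 4.1

In this subsection, $C,c>0$ depend only on $\alpha$ and may change from line to line. We take $k$ large in terms of $\alpha$, and then let $d\to\infty$. Fix $\varepsilon>0$ with

$$\sqrt{2\alpha\ln2/(1-\varepsilon)}+4\varepsilon<1.\tag{3}$$

#### Step 1: The initial polynomial

Let $\ell$ be a large integer and $T=\ell^2$. Choose disjoint blocks $B_1,\dots,B_{T+2}\subseteq[d]$, each of size $\lfloor d/(\ell k)\rfloor$. Let $A$ be the set of remaining coordinates. The last two blocks are the *reserves*. Put

$$A_s=A\cup B_1\cup\dots\cup B_{\min(s-1,T)},\qquad m_s=|B_s|\binom{|A_s|}{k-1},\qquad m'=\sum_sm_s .$$

Thus $m_s$ counts the $k$-sets with one element in $B_s$ and the others in $A_s$. These families of sets are disjoint.

As $d\to\infty$ and then $k\to\infty$, the ratio $m_s/\binom dk$ tends to $\ell^{-1}e^{-a_s/\ell}$, where $a_s=T+2-\min(s-1,T)$. The sum of these limits tends to $1$ as $\ell\to\infty$. Fix $\ell=\ell(\varepsilon)$ so that $m'\ge(1-\varepsilon)\binom dk$ for large $k$. Set $\pi_s=m_s/m'\ge c$, and define

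$$\kappa(y,x)=\sum_s\pi_s\,R_{B_s}(y,x)\,K_{k-1}^{A_s}(y,x),\qquad f_0(x)=\sum_i\kappa(X_i,x).$$

The kernel $\kappa$ is the average of $y_Sx_S$ over $m'$ distinct $k$-sets. Hence $|\kappa-K_k|\le2\varepsilon$ on $\Omega\times\Omega$.

We use Lemma 6.1 for $[d]$, the sets $A_s$ (including $A_1=A$), and the sets $A_s\setminus j$. Each such set $D$ has $|D|\ge(1-C/k)d$, so $(d/|D|)^k\le C$. We also have

$$N\Big/\binom d{k-1}\le\frac Ck,\qquad N\Big/\binom d{k-2}\le\frac{Cd}{k^2}.\tag{4}$$

Parts (b) and (c) of Lemma 6.1, together with (F1), now give

$$\sum_{i\text{ close}}K_r^D(X_i,x)^2\le C\quad(|x|\le\sqrt d),\qquad\big\|(K^D_{k-1}(X_i,\cdot))_{i\le N}\big\|\le C.\tag{5}$$

#### Step 2: Layers

A *layer* on a block $B$ is a polynomial

$$g(x)=\frac1d\sum_i\langle X_i,x\rangle_B\,L_i(x),$$

where $L=(L_i)_{i\le N}$ is homogeneous of degree $k-1$. We require a set $U\supseteq A$, disjoint from $B$, such that $L$ involves only the variables in $U$ and its coefficients depend only on the columns in $U$. When we analyze a layer, we condition on the columns in $U$ and assume the conclusions of Lemma 6.1 for $A$ and the sets $A\setminus j$.

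Let $g^{(i)}$ be the $i$-th summand of $g$. The other summands interfere at $X_i$ through

$$r_i=(g-g^{(i)})(X_i),\qquad h_i=d\,\nabla(g-g^{(i)})(X_i).$$

Let $\xi^i=(X_{al})_{a\ne i,\,l\in B}$, and suppose $\|L\|\le\sigma$. Then

$$g-g^{(i)}=\langle\xi^i,V_i\rangle,\qquad V_i(x)=\tfrac1d\,(x_lL_a(x))_{a\ne i,\,l\in B},\qquad\|V_i\|\le\sigma/\sqrt d.\tag{6}$$

Given $X_i$, it follows that $h_i=J_i\xi^i$, where

$$(J_i)_{j,(a,l)}=\mathbf 1\{j=l\}L_a(X_i)+X_{il}\,\partial_jL_a(X_i).$$

By (F1), $\|J_i\|\le k\sigma$. We say that the layer has *noise level* $\nu$ if all rows of all $J_i$ have norm at most $\nu$. The value $\nu=k\sigma$ is always valid. By Hoeffding's inequality, with a union bound over $\mathcal N$ for the first claim, w.o.p.

$$\|g\|\le k\sigma,\qquad|r_i|\le\sigma d^{-1/2}\log d,\qquad|h_{ij}|\le\nu\log d.\tag{7}$$

Let $M_0=(L_a(X_i))_{i,a}$ and $M_j=(\partial_jL_a(X_i))_{i,a}$, with their diagonals set to zero. Call the layer *tame* if $M_0,\dots,M_d$ have norm at most $d^2$ and entries at most $d^2/\sqrt N$ in absolute value.

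**Lemma 6.2 (One correction).** *Let $g$ be a tame layer with $\|L\|\le\sigma\le k^2$ and noise level $\nu\le k\sigma$. Let $\log^{-4}d\le\tau\le k$. Let $B'$ be disjoint from $U\cup B$, with $|B'|\ge d/\log^5d$. Put*
$$\gamma=k\sigma\big(e^{-\tau^2/(16\nu^2)}+d^{-1/4}\big).$$
*W.o.p. over the columns in $B$, there is a tame layer $g'$ on $B'$, with $U'=U\cup B$, such that $\|L'\|\le C\gamma d/|B'|$ and, for all $i$,*
$$g'^{(i)}(X_i)=-r_i,\qquad\big\|h_i+d\,\nabla g'^{(i)}(X_i)\big\|_\infty\le\tau+C\gamma\,(k+d/|B'|).$$

*Proof.* Choose a smooth odd function $\eta$ that vanishes on $[0,\tau/2]$, is the identity on $[\tau,d]$, and is constant on $[2d,\infty)$. We can arrange that $0\le\eta(y)\le y$ for $y\ge0$, that $|\eta'|\le4$, and that $|\eta''|\le d$. Apply it coordinatewise, and set

$$v_i=\eta(h_i),\qquad c_i=\langle v_i,X_i\rangle/d-r_i,$$

$$L_i'(x)=\frac d{|B'|}\Big(c_i\,K_{k-1}^A(X_i,x)-\frac{\langle v_i,x\rangle}d\,K_{k-2}^A(X_i,x)\Big).$$

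The vector $v_i$ is supported on $U\cup B$ and depends only on those columns. So this defines a layer on $B'$, and $g'^{(i)}(X_i)=-r_i$.

*The gradients.* Hoeffding's inequality gives

$$\mathbb P(|h_{ij}|>\tau/2)\le2e^{-\tau^2/(8\nu^2)},\qquad\mathbb E(|h_{ij}|-\tau/2)_+^2\le4\nu^2e^{-\tau^2/(8\nu^2)}.$$

The norm of the vector $((|h_{ij}|-\tau/2)_+)_j$ is a convex, $k\sigma$-Lipschitz function of $\xi^i$. It is at least $|v_i|/4$. By (F2) and (7), w.o.p.

$$|v_i|\le C\gamma\sqrt d,\qquad|r_i|+|c_i|\le C\gamma\qquad\text{for all }i.\tag{8}$$

By the product rule, (1) and (8), the vector $d\,\nabla g'^{(i)}(X_i)$ differs from $-v_i$ by at most $C\gamma(k+d/|B'|)$ in each coordinate. By (7), $|h_{ij}-v_{ij}|\le\tau$. This proves the gradient bound.

*Tameness.* By (7), $v_{ij}=\tilde O(1)$. By (1), each matrix $M'_j$ is the off-diagonal part of a linear combination of matrices from Lemma 6.1(d), with rows and columns scaled by factors $\tilde O(1)$. Only $r\in\{k-1,k-2,k-3\}$ occurs. The coefficients have total size $\tilde O(1)$ for $r\ge k-2$ and $\tilde O(1/d)$ for $r=k-3$. The norm is therefore $\tilde O(d)$. By Lemma 6.1(a), the entries are $\tilde O(d^{-(k-2)/2})=\tilde O(\sqrt{d/N})$.

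*The norm of $L'$.* By (5) and (8), the terms containing $c_i$ contribute at most $C\gamma d/|B'|$. If $\nu\log d\le\tau/2$, then all $v_i$ vanish by (7), and we are done. Otherwise $\gamma\ge d^{-1/2}$. By (F1), it then suffices to show that

$$\sum_iK_{k-2}^A(X_i,x)^2\langle v_i,x\rangle^2\le C\gamma^2d^2\qquad\text{for all }x\in\mathcal N.$$

The records close to $x$ on $A$ contribute at most $C\gamma^2d^2$, by (5) and (8). The rest of the sum is $Y=\sum_i\omega_i\langle v_i,x\rangle^2$. Here the weights depend only on the columns in $A$, and $0\le\omega_i\le d^2/N$. By Lemma 6.1(c) and (4), $\sum_i\omega_i\le Cd$.

We first bound $\mathbb EY$. Given $X_i$, the quantity $\langle v_i,x\rangle$ is odd in $\xi^i$, so it has mean zero. Apply the variance bound in (F2), and expand each flip by Taylor's formula. The entries of $J_i$ are at most $d^2/\sqrt N$, so each of the at most $Nd$ remainders is at most $d^{O(1)}/N$. Hence

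$$\mathbb E\langle v_i,x\rangle^2\le2k^2\sigma^2\sum_jx_j^2\,\mathbb E\,\eta'(h_{ij})^2+\frac{d^{O(1)}}N\le C\gamma^2d .$$

The last step uses that $N$ has order $d^{k-1}$ and $k$ is large. Thus $\mathbb EY\le C\gamma^2d^2$.

Next we show that $Y$ concentrates. As a function of $h_i$, the $i$-th summand of $Y$ and its first two derivatives are bounded by $d^{O(1)}/N$ everywhere. Flip one bit $X_{al}$ with $l\in B$. For $i\neq a$, this moves $h_i$ by $-2X_{al}$ times column $(a,l)$ of $J_i$. The change in $Y$ has three parts.

- The $a$-th summand changes by at most $d^{O(1)}/N$.
- The second-order Taylor remainders of the other summands total at most $d^{O(1)}/N$.
- Their first-order terms total $-2X_{al}$ times the $a$-th entry of
$$M_0^\top\Phi_l+\sum_jM_j^\top(X_{il}\Phi_{ij})_{i\le N},$$
where $\Phi_{ij}=\partial Y/\partial h_{ij}$ and $\Phi_l=(\Phi_{il})_{i\le N}$. By tameness, this vector has norm at most $d^{O(1)}/\sqrt N$.

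Therefore $\sum_{a,l}(\Delta_{al}Y)^2\le d^{O(1)}/N$ everywhere. For large $k$, (F2) gives $\mathbb P(Y>\math EY+1)\le e^{-d^2}$. A union bound over $\mathcal N$ completes the proof. ∎

#### Step 3: Iterating the correction

The $s$-th part of $f_0$ is a layer $g_0$ on $B_s$, with $U=A_s$ and

$$L_i=\frac{\pi_sd}{|B_s|}\,K_{k-1}^{A_s}(X_i,\cdot).$$

It is tame by (1) and Lemma 6.1. By (5), $\|L\|\le\sigma_0=Ck$. Its noise level is $\nu_0=C\sqrt k$. Indeed, by (1), (4) and Lemma 6.1(a,c), the squared row norms of $J_i$ are

$$\sum_{a\ne i}L_a(X_i)^2\le Ck\quad(j\in B_s),\qquad|B_s|\sum_{a\ne i}(\partial_jL_a(X_i))^2\le Ck\quad(j\in A_s).$$

One of the two reserves is disjoint from $A_s\cup B_s$. Call it $P$. Inside $P$, choose disjoint blocks $P_n$ of size $\lfloor|P|/(2n^2)\rfloor$ for $1\le n\le n_*=\lfloor\log^2d\rfloor$.

Apply Lemma 6.2 repeatedly to obtain layers $g_n$ on $P_n$. Use the parameters

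$$\tau_0=k^{3/4},\qquad\text{and}\qquad\tau_n=n^{-2},\quad\sigma_n=k^{-20}e^{-n},\quad\nu_n=k\sigma_n\quad(n\ge1).$$

The induction requires $Ck(n+1)^2\gamma_n\le\sigma_{n+1}$. The exponential term in $\gamma_n$ is $e^{-c\sqrt k}$ for $n=0$ and $\exp(-k^{38}e^{2n}/(16n^4))$ for $n\ge1$. Also $n_*^2d^{-1/4}\to0$. So the requirement holds for all $n<n_*$ when $k$, and then $d$, is large.

At each record, the term $g_{n+1}^{(i)}$ cancels the value of the interference from $g_n$. It leaves at most $\tau_n+\sigma_{n+1}$ in each coordinate of the scaled gradient. The interference from the last layer is $d^{-\omega(1)}$.

Carry out this construction for every $s$, and add all the new layers to $f_0$. The resulting polynomial equals $1+d^{-\omega(1)}$ at each record.

To make these values exactly $1$, consider the Gram matrix of the kernel $R_{B_1}K_{k-1}^A$ on the records. It equals $|B_1|^{-1}\sum_{j\in B_1}D_j\mathbf KD_j$, where $D_j$ is the diagonal matrix of column $j$ and $\mathbf K$ is the Gram matrix of $K_{k-1}^A$. Given $\mathbf K$, the summands are independent with norm $\tilde O(1/d)$, and their sum has mean $\mathrm{Id}$. By (F3), its least eigenvalue is at least $1/2$ w.o.p. Interpolating the remaining errors with this kernel adds a polynomial of norm $d^{-\omega(1)}$.

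We have obtained a homogeneous polynomial $f=f_0+G$ of degree $k$. Writing $E_i=f_0-\kappa(X_i,\cdot)$, it satisfies

$$f(X_i)=1,\qquad\|G\|\le Ck^{-19},\qquad\|d\,\nabla(E_i+G)(X_i)\|_\infty\le Ck^{3/4}.\tag{9}$$

#### Step 4: Verifying the certificate

Define $\tilde\kappa(y,x)$ like $\kappa(y,x)$, but delete the $s$-th term when $y$ is close to $x$ on $A_s$. For $x,x'\in\Omega$ and uniform $y$, it is centered, it is $\tilde O(d^{-(k-1)/2})$, and

$$\mathbb E\,\tilde\kappa(y,x)\tilde\kappa(y,x')=\kappa(x,x')/m'+d^{-\omega(1)}.\tag{10}$$

Given $x\in\Omega$, let $i$ maximize $|R(X_i,x)|$. By Lemma 6.1(a), every other record has $|R|\le2^{-1/2}+o(1)$, and hence $|R_{A_s}|\le3/4$. By Lemma 6.1(b), the deleted terms of these other records total at most $2(3/4)^{k-3}\le0.8^k$. Thus

$$f(x)\le\kappa(X_i,x)+\sum_{a\ne i}\tilde\kappa(X_a,x)+Ck^{-19}.\tag{11}$$

*Far points: $R(X_i,x)^k\le\varepsilon$.* Here $\kappa(X_i,x)\le3\varepsilon+o(1)$. By (10), Bernstein's inequality and a union bound over $i$ and $\Omega$, the sum in (11) is at most $\sqrt{2\alpha\ln2/(1-\varepsilon)}+o(1)$. So $f(x)<1$ by (3).

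For the remaining points we may assume $R(X_i,x)>\varepsilon^{1/k}$, since $f(-x)=f(x)$ when $k$ is even. Then $x$ is at Hamming distance $t\le Cd/k$ from $X_i$. We claim that

$$c\,kt/d\le1-\kappa(X_i,x)\le4kt/d.\tag{12}$$

For the upper bound, at most a fraction $2kt/d$ of the $m'$ sets contain a flipped coordinate.

For the lower bound, write $t=t_0+t_1+t_2$ for the numbers of flips in $A_{T+1}$, $B_{T+1}$ and $B_{T+2}$. View $K=K_{k-1}^{A_{T+1}}$ as a polynomial in $R_{A_{T+1}}$. On $[1-C/k,1]$ it is positive and has derivative at least $ck$. So $0\le K\le1-ckt_0/d$. For $a=1,2$, it follows that

$$1-R_{B_{T+a}}K\ge\max\{ckt_0/d,\ t_a/|B_{T+a}|\}.$$

These two terms of $\kappa$ have weight at least $c$, and the kernels in the other terms are at most $1$. This proves (12).

*Intermediate points: $k^{-10}d\le t\le Cd/k$.* Condition on $X_i$ and fix the flipped coordinates. By (10) and (12), the sum

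$$\sum_{a\ne i}\big(\tilde\kappa(X_a,x)-\tilde\kappa(X_a,X_i)\big)$$

has variance at most $Ckt/d^2$. There are $N\binom dt\le e^{Ct\log k}$ choices of $i$ and the flipped set. By Bernstein's inequality, all these sums are at most $C\sqrt{k\log k}\,t/d$ w.o.p. The same inequality gives $\sum_{a\ne i}\tilde\kappa(X_a,X_i)=o(1)$ for all $i$. Now (11) and (12) give

$$f(x)\le1-\big(ck-C\sqrt{k\log k}\big)t/d+Ck^{-19}<1 .$$

*Near points: $1\le t<k^{-10}d$.* By (9), $E_i+G$ vanishes at $X_i$. Expand it there to first order, using $|x-X_i|^2=4t$. The linear term is at most $Ck^{3/4}t/d$. By (F1), the remainder of $G$ is at most $2k^2\|G\|t/d$.

For the remainder of $E_i$, apply (6) to each of the $T+2$ initial layers. Given $X_i$ and the columns in $A_s$, the remainder of that layer is a Rademacher sum. By (F1), its coefficient vector has norm at most

$$2k^2\|V_i\|\,t/d\le Ck^3t/d^{3/2}.$$

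There are at most $\exp(k^{-9}d)$ choices of $i$ and the flipped set. Apply Hoeffding's inequality at $k^{-4}\sqrt d$ times this norm. It shows that w.o.p. all these remainders are at most $Ct/(kd)$. Together with (12), this gives

$$f(x)\le1-(ck-Ck^{3/4})\,t/d<1.\qquad∎$$

### 6.3 Proof of Theorem 4.2

Suppose $\mathbb E_p\phi=\theta^w$. The polynomial of Lemma 4.1 satisfies $\mathbb E_pf=\mathbb E_wf=1$. Hence $p$ is supported on $\{\pm X_i\}$.

Put $y_j=x_1x_j$ for $2\le j\le d$. For $|S|\le k-1$, both $y_S$ and $x_1y_S$ have degree at most $k$ on $\Omega$. They therefore have the same means under $p$ and $w$. The records give independent uniform vectors $y$, so (F5) applies with $r=k-1$, by (4).

The means of the $y_S$ then give $p(X_i)+p(-X_i)=w_i$. The means of the $x_1y_S$ give $p(X_i)-p(-X_i)=w_i$. Thus $p=w$.

For Remark 4.3, the marginal of $p$ on the original attributes is $w$, by what we just proved. Let $x_0$ be an appended attribute. By (F5), the means of $x_0x_S$ for $|S|\le k-1$ determine $\mathbb E_p[x_0\mid X_i]$ whenever $w_i>0$. This conditional mean equals the recorded value, which is $\pm1$. So $x_0$ takes that value almost surely. ∎

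### 6.4 Proof of Lemma 4.4

We may take $\varepsilon$ small. Put $b=z^2/\alpha$, so that $b\alpha_k<1$. Let $\mathcal K(x,y)=\langle\phi(x),\phi(y)\rangle$. For uniform $y$, it has mean $0$ and second moment $m$.

Define $\tilde{\mathcal K}$ by setting $\mathcal K$ to zero on close pairs and then subtracting the mean. Then $\tilde{\mathcal K}=\tilde O(d^{k/2})$, and $\tilde{\mathcal K}-\mathcal K$ has $L^2$ norm $d^{-\omega(1)}$. Set

$$\zeta_i(x)=\frac zN\tilde{\mathcal K}(X_i,x),\qquad W(x)=\prod_i(1+\zeta_i(x)),\qquad\bar W=W\cdot\mathbf 1\{W\le e^{(b/2+\varepsilon)d}\}.$$

Since $\zeta_i=\tilde O(d^{1-k/2})$, we have $W>0$. Also $\mathbb EW(x)=1$. Orthogonality of the monomials gives

$$\Gamma(x,y):=N\,\mathbb E\,\zeta_1(x)\zeta_1(y)=\frac{z^2}N\mathcal K(x,y)+d^{-\omega(1)}=b\,d\,R(x,y)^k+o(d).$$

By independence, $\mathbb E\,W(x)W(y)=(1+\Gamma/N)^N$. Since $N\max|\zeta_1|^3=o(1)$, Taylor's formula gives, for $a,a'\in[0,2]$,

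$$\ln\mathbb E\,W(x)^aW(y)^{a'}=\tfrac12(a^2-a+a'^2-a')\,bd+aa'\,\Gamma(x,y)+o(d).\tag{13}$$

*Pairs that are not close.* Here $\Gamma=\tilde O(d^{1-k/2})$. Use (13) with $a$ slightly above $1$ and $a'\in\{0,1\}$. Markov's inequality shows that replacing $W$ by $\bar W$ changes $\mathbb EW(x)$ and $\mathbb E\,W(x)W(y)$ by $e^{-\Omega(d)}$.

*Close pairs.* Independent uniform $x,y$ have $R(x,y)=u$ with probability at most $e^{-dI(u)}$. Choose $u_0>0$ small in terms of $k$ and $b$. For close pairs with $|u|\le u_0$, (2) gives $\Gamma\le du^2/4$. These pairs contribute $d^{-\omega(1)}$ to the average of $\mathbb E\,\bar W(x)\bar W(y)$.

For $|u|>u_0$, let $\rho=\max(u^k,0)$ and $a=1/(1+\rho)$. Since $\bar W\le W^ae^{(1-a)(b/2+\varepsilon)d}$, (13) gives

$$\frac1d\ln\mathbb E\,\bar W(x)\bar W(y)\le\frac{b\rho}{1+\rho}+2\varepsilon+o(1)\le b\alpha_kI(u)+2\varepsilon+o(1).$$

Here we used $\rho/(1+\rho)\le\rho-\rho^2/2$ on $[0,1]$. For small $\varepsilon$, these pairs contribute $e^{-\Omega(d)}$.

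*The marginals.* Let $Z=2^{-d}\sum_x\bar W(x)$ and $Q=2^{-d}\sum_x\bar W(x)\phi(x)$. On pairs that are not close, $(1+\Gamma/N)^N=1+\Gamma+O(\Gamma^2)$. The estimates above yield

$$\mathbb E(Z-1)^2=\tilde O(d^{1-k/2}),\qquad\mathbb E|Q|^2=\frac{z^2m}N+\tilde O(d^{2-k/2}).$$

Moreover $\mathbb E|\hat\theta|^2=m/N$, and

$$\mathbb E\langle Q,\hat\theta\rangle=\mathbb E\big[(1+\zeta_1(x))\,\mathcal K(X_1,x)\big]+o(1)=\frac{zm}N+o(1).$$

The leading terms cancel. Since $k\ge5$, we get $\mathbb E|Q-z\hat\theta|^2=o(1)$. Also $|Z-1|\,|\hat\theta|=o(1)$ w.h.p.

The distribution $\mu=2^{-d}\bar W/Z$ therefore has the required marginals. All its atoms are at most $2^{1-d}e^{(b/2+\varepsilon)d}$, which gives the entropy bound. ∎

### 6.5 Proof of Lemma 4.5

Put $b=1/\alpha<2\ln2$ and $c=(1-b\alpha_k)/2$. Let $F(x)=\sum_iK_k(X_i,x)$. Let $\tilde K$ be $K_k$ set to zero on close pairs, and let $K'=K_k\mathbf 1\{|R|\le0.71\}$.

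By Hoeffding's inequality, w.h.p. $\sum_{a\ne i}\tilde K(X_a,X_i)=o(1)$ for all $i$. With Lemma 6.1(a), this gives $F(X_i)=1+o(1)$. Hence $\mathbb E_pF=1+o(1)$ whenever $\mathbb E_p\phi=\hat\theta$.

For a record $X_i$ and a point $x\in\Omega$, write $\rho=K_k(X_i,x)$ and

$$U_i(x)=\sum_{a\ne i}\big(K'(X_a,x)-\rho\,\tilde K(X_a,X_i)\big).$$

If $i$ maximizes $|R(X_i,x)|$, then every other record has $|R|\le0.71$. In that case $F(x)=\rho+U_i(x)+o(1)$.

We bound the exponential moment of $U_i(x)$ given $X_i$. If $X_a$ is close to $x$ with overlap $u$, then

$$bK'(X_a,x)\le(1+o(1))\,2\ln2\cdot0.71^3u^2\le0.499\,u^2 .$$

This overlap has probability at most $e^{-du^2/2}$. So replacing $K'$ by $\tilde K$ changes the exponential moment of one summand, at parameter $bd$, by $d^{-\omega(1)}$.

After the replacement, the summand is $o(1/d)$. It has mean $d^{-\omega(1)}$ and second moment $(1-\rho^2)/\binom dk+d^{-\omega(1)}$. Therefore

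$$\mathbb E\big[e^{bdU_i(x)}\mid X_i\big]\le\exp\big(\tfrac b2(1-\rho^2)d+o(d)\big).$$

At most $2^de^{-dI(u)}$ points have $R(X_i,x)=u$. For these points, $b(\rho-\rho^2/2)+cu^2\le I(u)+o(1)$, by the definition of $\alpha_k$. Sum over $i$ and $x$, and apply Markov's inequality. W.h.p.,

$$\ln\sum_x\exp\big(bdF(x)+cdR_*(x)^2\big)\le(\ln2+b/2+o(1))\,d .$$

By Jensen's inequality, the left side is at least $H(p)+bd\,\mathbb E_pF+cd\,\mathbb E_pR_*^2$. This proves the lemma. ∎

### 6.6 Proofs of Theorem 4.6 and Corollary 4.7

For a unit vector $\lambda$, the function $F=\langle\lambda,\phi\rangle$ has mean zero and $L^2$ norm $1$. By (F4), $\max F\ge\frac12\|F\|_{L^1}\ge\frac12e^{-k}$. So $\mathcal M$ contains the ball of radius $\frac12e^{-k}$ around the origin.

Take $\mu$ from Lemma 4.4, and write $\mathbb E_\mu\phi=z\hat\theta+e$ with $|e|=o(1)$. For any vector $u$,

$$\hat\theta+u=\frac1z\,\mathbb E_\mu\phi+\Big(1-\frac1z\Big)\frac{zu-e}{z-1}.$$

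If $|u|$ is at most a small constant, then $(zu-e)/(z-1)\in\mathcal M$. This proves part 1.

For $u=0$, the identity describes a mixture with marginal vector exactly $\hat\theta$ and entropy at least $H(\mu)/z$. Letting $z\downarrow1$ and $\varepsilon\downarrow0$ gives

$$H(p^\star)\ge\Big(\ln2-\frac1{2\alpha}-o(1)\Big)d .$$

Lemma 4.5 now gives parts 2 and 3.

For the corollary, apply Theorem 4.2 at $\alpha=(1-\varepsilon)\alpha^\star$. It says that the vectors $\phi(X_i)$ are the vertices of a simplicial face of $\mathcal M$. This property survives the deletion of records. A linear functional exposing the face gives the polynomial in part 1.

Finally, take $k$ large enough that $\alpha_k<(1+\varepsilon)\alpha^\star$, and apply Theorem 4.6 at $\alpha=(1+\varepsilon)\alpha^\star$. Then no proper face of $\mathcal M$ contains all the $\phi(X_i)$. This property survives the addition of records, and it gives part 2. ∎

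## References

[1] E. Abbe, A. Shpilka, A. Wigderson. Reed–Muller codes for random erasures and errors. *IEEE Trans. Inf. Theory*, 2015.

[2] P. Baldi, S. Venkatesh. Number of stable points for spin-glasses and neural networks of higher orders. *Phys. Rev. Lett.*, 1987.

[3] P. Baldi, R. Vershynin. Polynomial threshold functions, hyperplane arrangements, and random tensors. *SIAM J. Math. Data Sci.*, 2019.

[4] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.*, 1938.

[5] K. Bogdan, M. Bosy, T. Skalski. Maximum likelihood estimation for discrete exponential families and random graphs. arXiv:1911.13143.

[6] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] L. E. Celis, V. Keswani, N. K. Vishnoi. Data preprocessing to mitigate bias: A maximum entropy based approach. *ICML*, 2020.

[8] D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

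[9] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.

[10] S. Kasiviswanathan, M. Rudelson, A. Smith, J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. *STOC*, 2010.

[11] J. H. Kim, J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. Syst. Sci.*, 1998.

[12] B. Kivva, A. Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. Preprint, 2020.

[13] D. Krotov, J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

[14] C. Newman. Memory capacity in neural network models: Rigorous lower bounds. *Neural Networks*, 1988.

[15] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.

[16] M. Singh, N. K. Vishnoi. Entropy, optimization and counting. *STOC*, 2014.

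[17] M. Talagrand. Rigorous low-temperature results for the mean field $p$-spins interaction model. *Probab. Theory Relat. Fields*, 2000.

[18] R. Thériault. Explaining machine learning and memorization with statistical mechanics. arXiv:2606.31110.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[20] J. Tropp. Simplicial faces of the set of correlation matrices. arXiv:1801.00749.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
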